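\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\Tm}{T_{\max}}
\newcommand{\mm}{m_{\max}}
\newcommand{\Na}{N_{\mathrm{arr}}}
\newcommand{\Ls}{L_{\mathrm{src}}}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}
\newcommand{\eproj}{\epsilon^{\mathrm{proj}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\title{A Short Regret Analysis for Multi-Turn Semantic Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
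\maketitle

\begin{abstract}
A semantic cache for conversations must learn, while serving, where requests fall, what a fresh response costs and when a stored one is acceptable. Atalar, Beyene, Liu and Joe-Wong bound the regret of their algorithm CLCB-LS-MT for this problem. The difficulty is that its net is built from the same correlated turns that estimate its weights, and that its confidence widths are frozen between switches. We give a shorter proof in which each difficulty takes one elementary step: a sum over subsamples that has mean one, and the inequality $\det(\Id+\Sigma)\ge1+\operatorname{tr}\Sigma$. We recover their bound with all its constants, including the explicit remainder. For $N$ requests, $m$ representatives and conversations of length $T\le\Tm$, the arrival term per stage also improves from order $\Tm\sqrt{mN\log(N\Tm)/\E[T]}$ to $\sqrt{\Tm(m+\log N)N}$.
\end{abstract}

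\section{Introduction}\label{sec:intro}

Calls to a large language model (LLM) are costly, and a \emph{semantic cache} avoids some of them by returning responses generated for similar requests~\cite{bang}. Learning what to cache has been analyzed for finitely many queries~\cite{liu}, for a continuous query space~\cite{cont} and, by Atalar, Beyene, Liu and Joe-Wong~\cite{mt}, for multi-turn conversations. The main online result of the last paper, its Theorem~5.1, bounds the regret of the algorithm CLCB-LS-MT.

The only proof of that theorem we know is the original one, which has two demanding parts. For the arrival weights, it enumerates the possible positions of the representatives, applies Bernstein's inequality to the remaining conversations, and converts conversations into requests by Hoeffding's inequality after a burn-in. For the frozen confidence widths, it compares them with continuously updated widths through a determinant-ratio lemma, and then applies the elliptical potential lemma. We replace both parts. Our contributions are:
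\begin{itemize}
\item \textbf{Arrival weights} (Lemma~\ref{lem:arr}): we apply Markov's inequality to one sum of products whose mean is exactly~$1$. This handles the data-built net, the correlated turns and the random lengths together. It needs neither Bernstein's nor Hoeffding's inequality and has no burn-in.
\item \textbf{Frozen widths} (Lemma~\ref{lem:width}): we bound their squares directly by the growth of the log-determinant. Continuously updated widths never appear, so neither lemma about them is needed.
\item \textbf{Regret} (Section~\ref{sec:results}): one inequality per request then gives a bound that implies Theorem~5.1 of~\cite{mt} term by term.
\end{itemize}
We import only the self-normalized inequality for kernel regression and the approximation factor of Reverse Greedy, both of which the original proof also needs. For ridge $\lambda\ge1$ we use exactly the confidence multipliers of~\cite{mt}. For $\lambda<1$ we rescale their noise term, since the stated bound can otherwise fail (Remark~\ref{rem:ridge}). The offline results of~\cite{mt} are not treated here.

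\paragraph{Related work.}
The model and algorithm are those of~\cite{mt}, and the stage rule goes back to~\cite{liu,cont}. From the proof in~\cite{mt} we keep the averaging over whole conversations, the projection of the optimum onto the net, the transfer of widths from representatives to requests, the treatment of sampled labels and the summation by stages. Its enumeration of representatives is a sample-compression argument~\cite{lw}. Bousquet et al.~\cite{bhmz} removed the resulting logarithm for \emph{stable} compression schemes; see~\cite{pt} for a recent counting proof of a related bound. Closest to Lemma~\ref{lem:arr} is the work of Hanneke and Kontorovich~\cite{hk}, who observed that greedy nets are stable and proved log-free deviation bounds for i.i.d.\ points, using block partitions, a random permutation and two applications of Hoeffding's inequality. We use the same stability, combined with subsampling in the spirit of Clarkson and Shor~\cite{cs} and the second-order product bound of~\cite{cms}. Switching when a determinant doubles is due to~\cite{aps}, and Calandriello et al.~\cite{bbkb} end batches according to a sum of frozen variances. We use such a sum only in the analysis.

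\section{System Model}\label{sec:model}

We recall the model of~\cite{mt}, mostly in its notation.

\subsection{Multi-Turn Serving and Caching}

\paragraph{Conversations and states.}
A state $z=(\omega,x)$ consists of a key in a finite set $\Omega$ and a Euclidean embedding. The distance $d(z,z')$ is $\|x-x'\|_2$ for equal keys and $+\infty$ otherwise. A conversation is a random sequence $Z_1,\dots,Z_T$ of arbitrarily dependent states, of random length $1\le T\le\Tm$. Writing $Pf:=\int f\,dP$, we define the \emph{per-request law} $P$ by
\begin{equation}\label{eq:law}
\E\sum_{t=1}^T\big(f(Z_t)-Pf\big)=0\qquad\text{for all bounded measurable }f.
\end{equation}
For every $u\in\operatorname{supp}P$ and $a\le\bar r$, the ball of radius $a$ around $u$ is assumed to have mass at least $c_0a^p$ conditionally on its key. Fix $0<\epsilon\le2\bar r$. Support points that are pairwise more than $\epsilon$ apart have disjoint $\epsilon/2$-balls, so they number at most $\mm:=|\Omega|2^p/(c_0\epsilon^p)$.

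\begin{assumption}[Exogenous conversations]\label{ass:exo}
Conversations are identically distributed, unaffected by how they are served, and independent of all earlier conversations and feedback.
\end{assumption}

\paragraph{Costs and reuse risk.}
An LLM call at $z$ has expected cost $c(z)=c_{\mathrm{in}}(z)+c_{\mathrm{out}}(x)\in(0,1]$, where only $c_{\mathrm{in}}$ is known. Reusing the response of state $u$ has unknown risk $r(z,u)\in[0,1]$. Its loss is $\rho(z,u):=\min\{1,\gamma r(z,u)\}$ if the two keys are compatible, and $1$ otherwise. Compatibility and the price $\gamma>0$ are known. A cache $\cM$ has loss
\[
g_{\cM}(z):=\min\Big\{c(z),\min_{u\in\cM}\rho(z,u)\Big\},\qquad\mathcal L(\cM):=Pg_{\cM}.
\]
The optimum $\cM^*$ minimizes $\mathcal L$ over sets of at most $k$ cacheable states, all of which lie in $\operatorname{supp}P$.

\begin{assumption}[Regularity within keys]\label{ass:lip}
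Within each key, $c$, $r(\cdot,u)$ and $r(z,\cdot)$ are Lipschitz with constants $L_c$, $L_r$ and $\Ls$.
\end{assumption}

Hence, within a key, $c$, $\rho(\cdot,u)$ and $g_{\cM}$ are Lipschitz with constant $L_g:=\max\{L_c,\gamma L_r\}$, and $\rho(z,\cdot)$ is $\gamma\Ls$-Lipschitz.

\subsection{Kernel Estimates}

Kernel ridge regression learns $c_{\mathrm{out}}$ from $x$, and $r$ from pair features $\psi(z,u)$. The two kernels are RBF kernels $\exp(-\|\xi-\xi'\|_2^2/(2\ell^2))$, with length scales $\ell=\ell_c$ and $\ell=\ell_r$.

\begin{assumption}[Kernel regularity]\label{ass:ker}
The RKHS norm of $c_{\mathrm{out}}$ is at most $B_c$, and $r$ is uniformly within $\varepsilon_0$ of a function of $\psi$ with RKHS norm at most $B_r$.
\end{assumption}

For either regression, let $\varphi$ be the feature map, $(\xi_t,y_t)$ the data, $\varphi_t:=\varphi(\xi_t)$ and $V:=\lambda\Id+\sum_t\varphi_t\varphi_t^\top$. The estimate at $\xi$, its width and the log-determinant are
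\[
\varphi(\xi)^\top V^{-1}\sum_ty_t\varphi_t,\qquad
\sigma(\xi):=\sqrt\lambda\,\|V^{-1/2}\varphi(\xi)\|,\qquad
G:=\ln\det(V/\lambda).
\]
The maximum information gain $\cI$ is the supremum of $G/2$ over $N$ possible inputs. Since $V\succeq\lambda\Id$,
\begin{equation}\label{eq:lipwidth}
\sigma\le1,\qquad|\sigma(\xi)-\sigma(\xi')|\le\|\varphi(\xi)-\varphi(\xi')\|\le\|\xi-\xi'\|_2/\ell.
\end{equation}
Subscripts $c$ and $r$ distinguish the regressions, and we write $\sigma_c(z)$ and $\sigma_r(z,u)$ for the widths at $x$ and $\psi(z,u)$.

\section{Online Learning with Unknown Parameters}\label{sec:online}

\subsection{Online Learning Setup}

Conversations are served in sequence, and their turns form rounds $n=1,2,\dots$ with states $z_n$. The loss $\ell_n$ is $c(z_n)$ for an LLM call and $\rho(z_n,u_n)$ for a reuse of an item $u_n$ of the current cache $\cM_n$. With $\cM_0=\emptyset$ and the approximation factor $\alpha$ of~\eqref{eq:oracle} below,
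\[
\mathrm{Reg}(N):=\E\sum_{n=1}^N\Big(\ell_n+\sum_{u\in\cM_n\setminus\cM_{n-1}}c(u)\Big)-\alpha N\mathcal L(\cM^*).
\]

\begin{assumption}[Online feedback]\label{ass:feed}
(a) Conditionally on the past and the current state, an LLM call reveals $c(z_n)$ plus $R_c$-sub-Gaussian noise, and a reuse reveals, with probability $\zeta\in(0,1]$, a label in $[0,1]$ with mean $r(z_n,u_n)$. (b) Each $\psi(\cdot,u)$ is $L_\psi$-Lipschitz within a key.
\end{assumption}

\subsection{The Algorithm CLCB-LS-MT}

Algorithm~\ref{alg:online} keeps a net $\cS$ of \emph{representatives}. A state $z$ is \emph{covered} if $d(z,\cS)\le\epsilon$. It then lies in the \emph{cell} of its nearest representative $\pi(z)$, with ties going to the oldest. The uncovered states form one more cell. With $n_r$ the number of labels so far and $\lambda_1:=\min\{1,\lambda\}$, set
\[
\begin{gathered}
\beta_c:=B_c+R_c\sqrt{2(\cI_c+1+\ln(3N))/\lambda_1},\qquad
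\beta_r:=B_r+\tfrac12\sqrt{2(\cI_r+1+\ln(3N))/\lambda_1},\\
\eapp:=\varepsilon_0\big(1+\sqrt{n_r/\lambda}\,\sigma_r\big).
\end{gathered}
\]
The optimistic losses, clipped to $[0,1]$, are
\[
\underline c:=[c_{\mathrm{in}}+\hat c_{\mathrm{out}}-\beta_c\sigma_c]_{[0,1]},\qquad
\underline\rho:=[\gamma(\hat r-\beta_r\sigma_r-\eapp)]_{[0,1]},
\]
except that $\underline\rho:=1$ on incompatible pairs. They define $\underline g_{\cM}$ as $c$ and $\rho$ define $g_{\cM}$. Rounds are grouped into \emph{stages}: a stage preceded by $A$ rounds closes at the first conversation boundary where its length is at least $1+\sqrt{NA}$.

\begin{algorithm}[t]
\caption{CLCB-LS-MT~\cite{mt}, at confidence level $\delta=1/N$}\label{alg:online}
\begin{algorithmic}[1]
\STATE $\cS,\cM\gets\emptyset$
\FOR{each conversation}
\STATE Serve each covered $z_n$ by the action attaining $\underline g_{\cM}(\pi(z_n))$, preferring the LLM in ties, and each uncovered $z_n$ by the LLM; record the feedback at $x_n$ or $\psi(z_n,u_n)$
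\STATE Scan the conversation in order, adding to $\cS$ each state that is still uncovered
\IF{$\cS$ grew, a stage closed, or $G_c$ or $G_r$ rose by at least $\ln2$ since the last switch}
\STATE \emph{Switch:} recompute the estimates and widths, and freeze them until the next switch
\STATE $\hat w_v\gets$ fraction of the past states that lie in the cell of $v$, for $v\in\cS$
\STATE $\cM\gets$ Reverse Greedy for $F(\cM):=\sum_{v\in\cS}\hat w_v\,\underline g_{\cM}(v)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Reverse Greedy starts from $\cS$ and, while more than $k$ items remain, deletes the one whose deletion raises $F$ least. Its approximation factor is a constant $\alpha\ge1$ such that, at every switch,
\begin{equation}\label{eq:oracle}
F(\cM)\le\alpha F(\cM')\qquad\text{for all }\cM'\subseteq\cS\text{ with }|\cM'|\le k.
\end{equation}
The value used in~\cite{liu,mt} is Il'ev's~\cite{ilev}: since $F$ is non-negative, non-increasing and supermodular, $\alpha=(e^\Gamma-1)/\Gamma$ is valid when $F(\emptyset)-F(\{v\})\le(1+\Gamma)\big(F(\cS\setminus\{v\})-F(\cS)\big)$ for all $v$. We use only~\eqref{eq:oracle}.

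\subsection{Theoretical Results}\label{sec:results}

Let $\Na$, $N_c$ and $N_r$ count the boundaries before round $N$ at which a stage closes, $G_c$ triggers a switch and $G_r$ triggers a switch, respectively. Let $d_n:=d(z_n,\pi(z_n))$ on covered rounds and $d_n:=0$ otherwise. Let $\eproj_n$ be the value of $\max_{u\in\cM^*}d(u,\cS)$ at round $n$ if this is at most $3\epsilon/2$, and $0$ otherwise. Write $O_u$ for the closed $\epsilon/2$-ball around $u$ and $\vartheta_u:=P(O_u)$. As in~\cite{mt},
\[
\begin{gathered}
Q_N:=\E\sum_{n\le N}d_n,\qquad
E_{\mathrm{mis}}:=2\gamma\,\E\sum_{n\le N:\ \text{reuse}}\eapp(\pi(z_n),u_n),\\
L_{\mathrm{disc}}:=(1+\alpha)L_g+L_\sigma,\qquad L_\sigma:=2\max\{\beta_c/\ell_c,\ \gamma\beta_rL_\psi/\ell_r\}.
\end{gathered}
\]

\begin{theorem}[Regret of CLCB-LS-MT]\label{thm:main}
Let $\Lambda_0:=(\mm+1)\ln6+3\ln N$. Under Assumptions~\ref{ass:exo}--\ref{ass:feed}, with the three counts taken in expectation,
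\begin{align*}
\mathrm{Reg}(N)\le\;&4\beta_c\sqrt{\frac{N\cI_c}{\ln(1+1/\lambda)}}
+4\gamma\beta_r\sqrt{\frac{N\cI_r}{\zeta\ln(1+1/\lambda)}}+E_{\mathrm{mis}}\\
&+2(1+\alpha)\Na\sqrt{\Tm\Lambda_0N}\\
&+L_{\mathrm{disc}}Q_N+\alpha\gamma\Ls\sum_{n\le N}\E\,\eproj_n+k(\mm+\Na+N_c+N_r)+R_0,
\end{align*}
where
\[
R_0:=\Tm\Big(\mm+N_c+N_r+\alpha\sum_{u\in\cM^*}\vartheta_u^{-1}\Big)+(\Na+2+2\alpha)(1+\Tm).
\]
On every sample path, $N_c\le2\cI_c/\ln2$, $N_r\le2\cI_r/\ln2$ and $\Na=O(\log\log N)$.
\end{theorem}

Only the arrival term on the second line and the remainder $R_0$ differ from~\cite{mt}, and both are smaller.

\begin{corollary}[Theorem~5.1 of~\cite{mt}]\label{cor:source}
Let $\bar T:=\E[T^2]/\E[T]$ and
\[
\begin{aligned}
\Lambda&:=\mm\ln(2N\Tm)+\ln(32N^2),\\
t_1&:=\max\big\{2\Tm(\mm+1+\Lambda),\ \E[T],\ \Tm^2\Lambda/(2\E[T])\big\},\\
R_{\mathrm{arr}}&:=\Na(1+\Tm)\big(1+\sqrt{24\bar T\Lambda}\big)+2(t_1+1+\Tm).
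\end{aligned}
\]
Theorem~\ref{thm:main} also holds with arrival term $(1+\alpha)(\Na+2)\big(\sqrt{24\bar T\Lambda}+\sqrt{t_1}\big)\sqrt N$ and remainder
\[
R_{\mathrm{low}}:=(1+\alpha)R_{\mathrm{arr}}+\Tm(\mm+N_c+N_r)+\alpha\sum_{u\in\cM^*}\frac{\Tm^2}{\E[T]\vartheta_u}+\alpha\Tm+1.
\]
\end{corollary}

The rates that~\cite{mt} reads off this bound therefore carry over, including $\tilde O(\sqrt N)+E_{\mathrm{mis}}$ when the support is finite and $\epsilon$-separated. Appendix~\ref{app:proofs} proves the theorem and the corollary.

\begin{remark}[Small ridge]\label{rem:ridge}
The multipliers in~\cite{mt} are written without $\lambda_1$, so they equal ours for $\lambda\ge1$. For small $\lambda$ a correction is necessary. Take a single state, $T\equiv1$, $k=\gamma=\zeta=\alpha=1$, $c_{\mathrm{in}}=\varepsilon_0=0$, Bernoulli$(1/4)$ costs, labels equal to $1/2$, and $\lambda=N^{-2}$. With probability $1/4$ the first cost is $1$. Without $\lambda_1$ this gives $\underline c=1-o(1)>1/2\ge\underline\rho$, and the LLM is never called again. The regret is thus at least $(N-1)/16$ for large $N$, whereas the uncorrected bound is $\tilde O(\sqrt N)$. Our proof applies to any multipliers for which Lemma~\ref{lem:conf} holds.
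\end{remark}

\section{Conclusion}

The two difficulties in the regret of CLCB-LS-MT reduce to two facts. Deleting conversations that contribute no representative leaves the net unchanged, and frozen squared widths add up to a trace that the determinant controls. The first fact also shows that building the net from the data costs no extra logarithm per representative. The argument still relies on Assumption~\ref{ass:exo}, so it does not cover reuses that alter the rest of a conversation.

\appendix

\section{Proofs for Section~\ref{sec:online}}\label{app:proofs}

We write $m:=\mm$. Observed states lie in $\operatorname{supp}P$ almost surely, so the net never has more than $m$ points. The proof of Theorem~\ref{thm:main} rests on three lemmas, of which the first is standard.

\begin{lemma}[Confidence]\label{lem:conf}
With probability at least $1-2/(3N)$, at every switch before round $N$ and for all states and pairs,
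\[
0\le c-\underline c\le2\beta_c\sigma_c,\qquad0\le\rho-\underline\rho\le2\gamma(\beta_r\sigma_r+\eapp).
\]
\end{lemma}

\begin{lemma}[Arrival weights]\label{lem:arr}
With probability at least $1-1/(3N)$, the following holds whenever a conversation ends at a round $s\le N$. If $\widehat P_s$ is the empirical law of $z_1,\dots,z_s$ and $B$ is any union of cells of the updated net, then
\[
P(B)-\widehat P_s(B)\le2\sqrt{\Tm\Lambda_0/s}.
\]
\end{lemma}

The switches divide the rounds into \emph{epochs}. Fix one of the two regressions. The \emph{width of an observation} is the frozen width at its input, which is $1$ in the first epoch. A round is \emph{fresh} for this regression if the squared widths of the earlier observations in its epoch sum to less than $\lambda$.

\begin{lemma}[Frozen widths]\label{lem:width}
(a) If a round is not fresh, then $G$ triggers a switch at the end of its conversation. (b) The squared widths of the observations made in fresh rounds $n\le N$ sum to at most $4\cI/\ln(1+1/\lambda)$.
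\end{lemma}

\subsection{Proof of Lemma~\ref{lem:conf}}

We use the self-normalized inequality of Abbasi-Yadkori~\cite{ay}, in the form of~\cite[Theorem~1]{wwr}. Let $\varphi_t$ be predictable vectors in a separable Hilbert space, and let $\eta_t$ be adapted and conditionally $R$-sub-Gaussian. Then with probability at least $1-\delta$, at all times,
\[
\Big\|V^{-1/2}\sum_t\eta_t\varphi_t\Big\|\le R\sqrt{G+2\ln(1/\delta)}.
\]
Apply this to each regression with $\delta=1/(3N)$, taking $R=R_c$ for costs, $R=\frac12$ for labels, and $\varphi_t=0$, $\eta_t=0$ in rounds without an observation.

Write a label as $y_t=\varphi_t^\top\theta+e_t+\eta_t$, where $\|\theta\|\le B_r$ and $|e_t|\le\varepsilon_0$. The error $\hat r-r$ at a pair with input $\xi$ is within $\varepsilon_0$ of
\[
\varphi(\xi)^\top V^{-1}\Big(\sum_t\eta_t\varphi_t-\lambda\theta+\sum_te_t\varphi_t\Big).
\]
Since $V\succeq\lambda\Id$ and $V\succeq\sum_t\varphi_t\varphi_t^\top$, we have $\|V^{-1/2}\lambda\theta\|\le\sqrt\lambda B_r$ and $\|V^{-1/2}\sum_te_t\varphi_t\|\le\varepsilon_0\sqrt{n_r}$. Cauchy--Schwarz gives $|\hat r-r|\le\beta_r\sigma_r+\eapp$. The same computation without $e_t$ gives $|\hat c_{\mathrm{out}}-c_{\mathrm{out}}|\le\beta_c\sigma_c$. The claim follows because clipping is monotone and $1$-Lipschitz.\hfill$\square$

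\subsection{Proof of Lemma~\ref{lem:arr}}

Number the cells of a net in order of creation, giving the uncovered cell the number $0$ and regarding absent cells as empty. Fix $j,s\in[N]$ and $J\subseteq\{0,\dots,\lfloor m\rfloor\}$. We may assume $\kappa:=\sqrt{\Tm\Lambda_0/s}\le\frac12$, as otherwise the claim is trivial.

For $I\subseteq[j]$, build the net from the conversations in $I$ alone, in their original order, and let $B_I$ be the union of its cells with numbers in $J$. For conversation $i\le j$, with states $Z_{i,1},\dots,Z_{i,T_i}$, put
\[
X_i(I):=\frac\kappa\Tm\sum_{t=1}^{T_i}\big(P(B_I)-\one\{Z_{i,t}\in B_I\}\big)\in\big[-\tfrac12,\tfrac12\big].
\]
Given the conversations in $I$, the variables $X_i(I)$ with $i\notin I$ are independent, and they are centered by~\eqref{eq:law}. So each of the $2^j$ terms of
\[
W:=\sum_{I\subseteq[j]}\ \prod_{i\in I}\frac12\ \prod_{i\in[j]\setminus I}\Big(\frac12+X_i(I)\Big)
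\]
is non-negative with mean $2^{-j}$, and $\E W=1$.

Let $H\subseteq[j]$ be the set of conversations that add a representative in the actual run, so $|H|\le m$. The other conversations leave the net unchanged. Thus every $I\supseteq H$ yields the actual net, and $X_i(I)=X_i([j])=:X_i$. The sum over these $I$ factorizes:
\[
W\ \ge\ 2^{-|H|}\prod_{i\in[j]\setminus H}(1+X_i)\ \ge\ 3^{-m}\prod_{i\le j}(1+X_i)\ \ge\ 3^{-m}\exp\sum_{i\le j}(X_i-X_i^2),
\]
where we used $e^{x-x^2}\le1+x\le\frac32$ for $|x|\le\frac12$.

Suppose that conversation $j$ ends at round $s$ and $P(B_{[j]})-\widehat P_s(B_{[j]})>2\kappa$. Then
\[
\sum_iX_i>\frac{2\kappa^2s}\Tm=2\Lambda_0,\qquad\sum_iX_i^2\le\kappa^2\sum_i\frac{T_i}\Tm=\Lambda_0,
\]
so $W>3^{-m}e^{\Lambda_0}$. By Markov's inequality and a union bound over $(j,s,J)$, the claim fails with probability at most $N^22^{m+1}3^me^{-\Lambda_0}=1/(3N)$.\hfill$\square$

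\subsection{Proof of Lemma~\ref{lem:width}}

Let $V$ be the operator at the start of an epoch, and take an initial segment of the epoch's observations, with features $\varphi_t$. Put $\Sigma:=V^{-1/2}\big(\sum_t\varphi_t\varphi_t^\top\big)V^{-1/2}\succeq0$ and $y:=\operatorname{tr}\Sigma$. The squared widths of these observations sum to $\lambda y$, and adding them raises $G$ by
\[
\ln\det(\Id+\Sigma)\ge\ln(1+y).
\]
For $y\ge1$ this is at least $\ln2$, which proves (a).

The observations in fresh rounds form an initial segment with $y\le b:=1+1/\lambda$, because the last of them has width at most $1$. We have $2\ln(1+b)\ge\ln(4b)\ge1+\ln b\ge(\lambda+1)\ln b=\lambda b\ln b$. By concavity,
\[
\ln(1+y)\ge\frac yb\ln(1+b)\ge\frac{\ln b}2\,\lambda y.
\]
Summing over epochs proves (b), since $G$ rises by at most $2\cI$ in total.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal E$ be the event that the conclusions of Lemmas~\ref{lem:conf} and~\ref{lem:arr} hold, so $\Pr(\mathcal E^c)\le1/N$. In round $n$, the net, estimates and widths are those currently in use. Sums run over $n\le N$ unless marked otherwise.

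Let $N^+<N+\Tm$ be the last round of the conversation containing round $N$. Suppose that $f_n$ are uniformly bounded functions, each chosen before its conversation starts and kept throughout it. Whether a conversation starts by round $N$ is also known before it starts, so applying~\eqref{eq:law} to one conversation at a time gives
\begin{equation}\label{eq:avg}
\E\sum_{n\le N^+}\big(f_n(z_n)-Pf_n\big)=0.
\end{equation}

\emph{Step 1: the comparator.} Let $U_n$ be the number of $u\in\cM^*$ whose ball $O_u$ was visited by no earlier conversation. For each $u$, apply~\eqref{eq:avg} with $f_n=\one_{O_u}$ up to and including the first conversation that visits $O_u$, and $f_n=0$ afterwards. Then $\sum_{n\le N^+}f_n(z_n)\le\Tm$, whence
\begin{equation}\label{eq:cover}
\E\sum_nU_n\le\Tm\sum_{u\in\cM^*}\vartheta_u^{-1}.
\end{equation}
If $U_n=0$, every item of $\cM^*$ is within $3\epsilon/2$ of the net, and we let $\cM_n^\circ$ consist of their nearest representatives. Otherwise let $\cM_n^\circ:=\emptyset$. In both cases,
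\begin{equation}\label{eq:proj}
g_{\cM_n^\circ}\le g_{\cM^*}+\gamma\Ls\eproj_n+U_n.
\end{equation}

\emph{Step 2: one round.} Define
\[
h_n(z):=\underline g_{\cM_n}(\pi(z))-\alpha\,\underline g_{\cM_n^\circ}(\pi(z))
\]
for covered $z$, and $h_n(z):=0$ otherwise. From now on let $f_n:=h_n+\alpha g_{\cM^*}$. On a covered round put $v:=\pi(z_n)$, and let $\Delta_n\le1$ be the true loss minus the optimistic loss of the chosen action, both evaluated at $v$. On $\mathcal E$, Lipschitz continuity, optimism and~\eqref{eq:proj} give
\[
\ell_n\le\underline g_{\cM_n}(v)+\Delta_n+L_gd_n,\qquad
\underline g_{\cM_n^\circ}(v)\le g_{\cM^*}(z_n)+L_gd_n+\gamma\Ls\eproj_n+U_n.
\]
Adding $\alpha$ times the second inequality to the first yields
\begin{equation}\label{eq:round}
\ell_n-f_n(z_n)\le\Delta_n+(1+\alpha)L_gd_n+\alpha\gamma\Ls\eproj_n+\alpha U_n.
\end{equation}
This also holds on uncovered rounds, where we set $\Delta_n:=1$.

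\emph{Step 3: widths.} Let $a_n:=\sigma_c(z_n)$ on LLM rounds that are fresh for the cost, and $b_n:=\sigma_r(z_n,u_n)$ on reuse rounds that are fresh for the risk. Both are $0$ on other rounds. On $\mathcal E$, if round $n$ is covered and fresh for both regressions, Lemma~\ref{lem:conf} and~\eqref{eq:lipwidth} give
\[
\Delta_n\le2\beta_ca_n+2\gamma\beta_rb_n+L_\sigma d_n+2\gamma\,\eapp(v,u_n)\one\{\text{reuse}\}.
\]
Any other round belongs to a conversation that adds a representative or, by Lemma~\ref{lem:width}(a), triggers a switch through $G_c$ or $G_r$. Allowing for the last conversation, there are at most $\Tm(m+N_c+N_r+1)$ such rounds.

The value $b_n$ is determined before it is decided whether a label is revealed. So Lemma~\ref{lem:width}(b) gives
\[
\sum_na_n^2\le\frac{4\cI_c}{\ln(1+1/\lambda)},\qquad
\zeta\,\E\sum_nb_n^2=\E\sum_{n\text{ labeled}}b_n^2\le\frac{4\cI_r}{\ln(1+1/\lambda)}.
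\]
By Cauchy--Schwarz, $\E[\one_{\mathcal E}\sum_n\Delta_n]$ is at most the first line of the theorem's bound plus $L_\sigma Q_N+\Tm\E[m+N_c+N_r+1]$.

\emph{Step 4: arrivals.} The first stage is the first conversation, where $h_n=0$. Consider a round $n$ in a stage preceded by $A\ge1$ rounds. The last switch followed some round $s\ge A$, and the net has not changed since. The guarantee~\eqref{eq:oracle} with $\cM'=\cM_n^\circ$ says that $\widehat P_sh_n\le0$. The function $h_n+\alpha$ is constant on cells and takes values in $[0,1+\alpha]$. Let $B$ be the union of the cells with more mass under $P$ than under $\widehat P_s$. On $\mathcal E$,
\[
Ph_n\le(P-\widehat P_s)(h_n+\alpha)\le(1+\alpha)\big(P(B)-\widehat P_s(B)\big)\le2(1+\alpha)\sqrt{\Tm\Lambda_0/A}.
\]
Also $Ph_n\le1$, and the stage has at most $\sqrt{NA}+1+\Tm$ rounds. Therefore, on $\mathcal E$,
\begin{equation}\label{eq:arrsum}
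\sum_nPh_n\le\Na\Big(2(1+\alpha)\sqrt{\Tm\Lambda_0N}+1+\Tm\Big).
\end{equation}

\emph{Step 5: summation.} Since $Pf_n=Ph_n+\alpha\mathcal L(\cM^*)$,
\[
\ell_n-\alpha\mathcal L(\cM^*)=\big[\ell_n-f_n(z_n)+Ph_n\big]+\big[f_n(z_n)-Pf_n\big].
\]
On $\mathcal E$, bound the sum of the first brackets by~\eqref{eq:round} and~\eqref{eq:arrsum}, and take expectations using~\eqref{eq:cover} and Step~3. As $f_n\in[-\alpha,1+\alpha]$, the first bracket never exceeds $2+\alpha$, so $\mathcal E^c$ contributes at most $2+\alpha$. By~\eqref{eq:avg}, the second brackets have expected sum at most $(1+2\alpha)\Tm$, the price of omitting rounds $N+1,\dots,N^+$. Finally, each of the at most $m+\Na+N_c+N_r$ switches costs at most $k$. Adding these terms proves the regret bound.

It remains to bound the counts. Each trigger of a regression raises its $G$ by at least $\ln2$, out of a total of at most $2\cI$. This bounds $N_c$ and $N_r$. If the first $\tau$ stages hold $A_\tau$ rounds, then $A_1\ge1$ and $A_{\tau+1}\ge A_\tau+\sqrt{NA_\tau}$, so $A_\tau\ge N^{1-2^{1-\tau}}$. For $N\ge2$ and $\tau=1+\lceil\log_2\log_2N\rceil$ we get $A_\tau\ge N/2$ and $A_{\tau+1}>N$. Hence $\Na\le\tau$.\hfill$\square$

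\subsection{Proof of Corollary~\ref{cor:source}}

We have $\Lambda_0\le3\Lambda$, and $\bar Tt_1\ge\Tm^2\Lambda/2$ because $\bar T\ge\E[T]$. By the AM--GM inequality,
\[
\big(\sqrt{24\bar T\Lambda}+\sqrt{t_1}\big)^2\ge4\sqrt{24\bar T\Lambda t_1}\ge4\sqrt{12}\,\Tm\Lambda\ge4\Tm\Lambda_0,
\]
which compares the arrival terms. Moreover $R_0\le R_{\mathrm{low}}$, since $R_{\mathrm{arr}}\ge(\Na+2)(1+\Tm)$ and $\E[T]\le\Tm$.\hfill$\square$

\end{document}
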